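# The Minimax Regret of Differentially Private Distributed Online Learning with Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ learners that minimize convex losses on a subset of $\mathbb R^n$ for $T$ rounds, over a time-varying network that spreads a message in $\tau$ rounds. Everything they send or predict must be $\epsilon$-differentially private. For $L$-Lipschitz, $\lambda$-strongly convex losses fixed in advance, we give an algorithm with expected regret
$$O\Big(\frac{mL^2}{\lambda}\Big[\tau\log\Big(1+\frac T\tau\Big)+\kappa\log\Big(1+\min\Big\{n,\frac T\kappa\Big\}\Big)\Big]\Big),\qquad \kappa=\frac{n+\sqrt{mn}}{m\epsilon}.$$
The cost of privacy is therefore bounded independently of $T$, and no smoothness is needed. On every fixed connected graph we prove a lower bound that matches up to an absolute constant when $m\le n$, and up to a factor $O(\log(1+n))$ otherwise. The result is new even for one learner. We also improve the distributed regret bound for general convex losses.

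## 1 Introduction

Organizations that collect streams of sensitive records often want to maintain a common predictor without pooling their data. In distributed online learning, each of them observes its own losses and talks only to its neighbors. If no party is trusted, the messages themselves must satisfy differential privacy [2].

Li, Zhou, Chen and Jiang [1] studied this problem on time-varying networks. Their main theorem states regret bounds whose privacy terms have order
$$\frac{m^2n}{(1-\beta)\epsilon}\log T\qquad\text{and}\qquad\frac{m^2n}{(1-\beta)\epsilon}\sqrt T$$
for strongly convex and convex losses, respectively. Here the scale of the losses is suppressed, and $1/(1-\beta)$ is a mixing parameter that bounds our $\tau$ from above. In both cases the privacy factor multiplies a growing function of $T$. The same holds for the best centralized bound for strongly convex losses that we know of, $O(n\log^{2.5}T/\epsilon)$ [4].

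We address two questions: whether the cost of privacy must grow with the horizon, and how much is lost because the learners do not trust each other. Our contributions are as follows.

- **A horizon-free cost of privacy.** For strongly convex losses, privacy adds at most $O\big(\frac{L^2}{\lambda\epsilon}(n+\sqrt{mn})\log(1+n)\big)$ to the regret. The remaining term involves neither $n$ nor $\epsilon$ (Theorem 2).

- **A matching lower bound.** For $m\le n$ our bound is optimal, up to an absolute constant, in all parameters at once (Theorem 3). In particular, the factor $\log n$ is necessary. For one learner the minimax regret is
$$\Theta\Big(\frac{L^2}{\lambda}\Big[\log(1+T)+\frac n\epsilon\log\Big(1+\min\Big\{n,\frac{\epsilon T}{n}\Big\}\Big)\Big]\Big).$$

- **No cost of distrust when $m\le n$.** In this range the lower bound on the privacy term also holds for a trusted curator who sees all records.

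- **Convex losses.** On a domain of diameter $R$ we obtain regret $O(mLR\sqrt{(\tau+\kappa)T})$. This becomes $O(mLR\sqrt{\tau T})$ once $T$ exceeds a polynomial in $n$ and $\kappa$. We do not claim that the convex bound is optimal.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents the algorithm, with its privacy in Section 4.1 and its regret in Section 4.2. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Related Work

Jain, Kothari and Thakurta [3] introduced private online convex optimization. Thakurta and Smith [4] obtained the strongly convex bound quoted above by releasing gradient sums through a binary tree. For convex losses under approximate privacy, the works [5, 6, 7] led to regret $\tilde O(\sqrt T+\sqrt n\,T^{1/3}/\epsilon^{2/3})$. Asi et al. [8] recently obtained $\tilde O(n^2\sqrt T+n^5/\epsilon)$ for Lipschitz losses under pure privacy, in time $T^{O(n)}$. That is the closest result with an additive privacy cost, although both of its terms hide powers of $\log T$. All these algorithms are centralized. For one learner, our convex bound does not dominate those of [7, 8].

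In the distributed setting, Zhu et al. [9] extended guarantees of the type in [1] to directed networks. Lowy and Razaviyayn [10] studied the same trust model for stochastic optimization under approximate privacy. Without privacy, Wan et al. [11] proved nearly tight regret bounds in terms of the spectral gap. Our Lemma 7 is a version of their delay argument.

Several of our tools are borrowed.

- The estimator in Algorithm 1 combines the random-hemisphere idea of Duchi, Jordan and Wainwright [12] with private mini-batches [13].
- We remove delays by interleaving, as in [14].
- Algorithm 2 uses the log-determinant potential of the online Newton step [15] and a constraint correction in the style of Cutkosky and Orabona [16].
- Lower models that are trusted only in a region, and restarts paid for by negative regret, come from bandit convex optimization [17, 18]. Accumulated gains also serve as a budget in [8].
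- The lower bounds use group privacy as in packing arguments [19], and the product structure of interactive transcripts as in [20].

The new ingredients are a preconditioner built from subgradient differences, which absorbs the privacy noise (Lemmas 4–6), and a multiscale hard instance (Lemma 9).

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_A^2=x^\top Ax$. The $j$-th coordinate of $x$ is $x[j]$. Euclidean projection onto $W$ is $\Pi$. The distribution $\mathrm{Lap}(b)$ has density $\exp(-|x|/b)/(2b)$. In our results, $O$, $\Omega$ and $\Theta$ hide only absolute constants. We put
$$\kappa=\frac{n+\sqrt{mn}}{m\epsilon},\qquad \kappa_0=\frac{n}{m\epsilon}.$$

**Distributed online learning.** In round $t$, learner $i$ announces $w_t^i\in W$ and receives a loss $f_t^i$. It then sends messages along the edges of a directed graph $\mathcal G_t$. A loss, together with a fixed measurable choice of subgradients $\nabla f$, is called a *record*. Records and graphs are arbitrary but fixed in advance. The learners' private random bits are independent.

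**Assumption 1.** The set $W\subset\mathbb R^n$ is compact and convex, with diameter at most $R$. For known $L>0$ and $\lambda\ge0$, every record satisfies
$$\|\nabla f(x)\|\le L,\qquad f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\lambda2\|y-x\|^2\qquad(x,y\in W).$$

**Assumption 2.** For a known integer $\tau\ge1$, a message first sent in round $t$ and relayed by all learners reaches everyone by the end of round $t+\tau-1$.

If every $N_0$ consecutive graphs have a strongly connected union, as in [1], then $\tau=mN_0$ works. Indeed, an uninformed learner is reached in every $N_0$ rounds. On a fixed connected graph we can take $\tau=\max\{1,\text{diameter}\}$.

**Definition 1 (Privacy).** The *transcript* consists of all predictions, messages and shared random bits. An algorithm is $\epsilon$-differentially private if changing one record changes the probability of any set of transcripts by a factor of at most $\exp(\epsilon)$.

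Changing $k$ records then changes probabilities by a factor of at most $\exp(k\epsilon)$. This is *group privacy*.

**Definition 2 (Regret).** As in [1], the regret of learner $j$ is
$$R_D=\sum_{t=1}^T\sum_{i=1}^m f_t^i(w_t^j)-\min_{u\in W}\sum_{t=1}^T\sum_{i=1}^m f_t^i(u).$$

## 4 Differentially Private Distributed Online Learning

Suppose first that $\lambda>0$. Assumption 1 implies $\operatorname{diam}W\le\rho:=2L/\lambda$. Replace $W$ by $W/\rho$ and each $f$ by $f(\rho\,\cdot)/(\lambda\rho^2)$. This divides the regret by $4L^2/\lambda$ and lets us assume
$$\lambda=1,\qquad\|\nabla f\|\le1,\qquad\operatorname{diam}W\le1.\tag{1}$$

The algorithm is built from two routines. A routine starts from a point $c\in W$ and handles $N$ *slots* of $h$ rounds each. All learners play the same point $w_s$ throughout slot $s$. Whatever is released at the end of a slot is known to everyone before the routine's next slot; Algorithm 3 will ensure this.

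For a quantity $F(f)$ computed from a record, let $[F]_s^i$ be its mean over the $h$ records of learner $i$ in slot $s$. Let $[F]_s=\frac1m\sum_i[F]_s^i$ and $\phi_s(x)=[f(x)]_s$. Both routines use the update
$$w_{s+1}=\Pi\Big(w_s-\frac{4}{N+s}\,\hat g_s\Big).\tag{2}$$

In the first routine, each learner spends its privacy budget on only about $n/m$ directions. Let $\psi(v,g)=\sqrt{\pi/2}\,\|g\|\operatorname{sign}\langle v,g\rangle$.

**Algorithm 1: Sketched gradient routine.** Set $k=\lceil n/m\rceil$ and $w_1=c$. For $s=1,\dots,N$:

1. Play $w_s$.
2. Each learner $i$ draws fresh independent $v_1,\dots,v_k\sim\mathcal N(0,I_n)$ and $z_1,\dots,z_k\sim\mathrm{Lap}(k\sqrt{2\pi}/(h\epsilon))$. It releases
$$\hat g_s^i=\frac1k\sum_{j=1}^k\big([\psi(v_j,\nabla f(w_s))]_s^i+z_j\big)v_j.$$
3. Apply (2) with $\hat g_s=\frac1m\sum_i\hat g_s^i$.

Return $w_{N+1}$.

This routine needs slots of length about $\kappa$, so alone it gives a privacy cost of order $m\kappa\log T$. The second routine allows shorter slots, in which the noise is much larger than the gradient.

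The idea is that centered noise in the played point is harmful only when it changes the subgradient. Such a change reveals a second supporting plane of the loss, which justifies smaller steps in that direction. The justification is valid only near the starting point. If the iterate travels far, however, the routine has gained enough to pay for ordinary noisy steps in all its remaining slots.

To *publish* a vector or symmetric matrix $X=\frac1m\sum_iX^i$, each learner releases its part $X^i$ with independent $\mathrm{Lap}(54n^2/(h\epsilon))$ noise in every entry. For a matrix, the upper triangle is perturbed and reflected. The average of the releases is denoted $\hat X$.

**Algorithm 2: Curvature routine.** Here $N$ is a power of two. Let $H$ be the largest power of two with $H^{32}\le N$, and set
$$a=N/8,\qquad\theta=H^{-2},\qquad\omega=H^5,\qquad r=H^{-8},\qquad\Delta=NH^{-9}.$$
Group the slots into *blocks* of $H$. Let $Q_0(x)=\frac a2\|x-c\|^2$, $A_1=aI$ and $\mu_1=c$.

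1. For blocks $l=1,\dots,N/H$:
   - **(a)** In each slot $s$ of the block, let $y_s=-A_l^{-1}\sum_{s'<s}\hat g_{s'}$, summing over earlier slots of this block. Play $w_s=\Pi(\mu_l+y_s)$ and publish $g_s=[\nabla f(\mu_l)]_s$.
   - **(b)** Let $\nu_s$ be the unit vector along $\mu_l+y_s-w_s$, or $0$ if that vector vanishes. For a record $f$ of slot $s$, put $d_f=\nabla f(w_s)+\nu_s-\nabla f(\mu_l)$. At the end of the block, publish the following sums over its slots:
   $$G_l=\sum_s[\nabla f(\mu_l)+\theta d_f]_s,\qquad M_l=\sum_s[d_fd_f^\top]_s.$$
   - **(c)** Set $A_{l+1}=A_l+\omega\hat M_l$ and
   $$Q_l(x)=Q_{l-1}(x)+\langle\hat G_l,x-\mu_l\rangle+\tfrac\omega2(x-\mu_l)^\top\hat M_l(x-\mu_l).$$
   - **(d)** If $A_{l+1}\not\succeq\frac a2I$, set $\mu_{l+1}=c$ and leave the loop. Otherwise set $\mu_{l+1}=\arg\min_WQ_l$, and leave the loop if $\|\mu_{l+1}-c\|>r$.
2. Let $\ell$ be the last block run, $\sigma=\ell H$ and $\mu=\mu_{\ell+1}$. Let $w_{\sigma+1}$ be the weighted mean of $c,\mu,\mu_1,\dots,\mu_\ell$ with weights $\frac a2,\frac{a-\Delta}2,\frac H4,\dots,\frac H4$.
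3. For $s=\sigma+1,\dots,N$, play $w_s$, publish $g_s=[\nabla f(w_s)]_s$ and apply (2). Return $w_{N+1}$.

**Algorithm 3: The full algorithm.** Let $\bar\tau$ and $B$ be the least powers of two with $\bar\tau\ge\tau$ and $B\ge\max\{\tau,\kappa\}$. Epoch $e=0,1,\dots$ consists of $2N_e$ slots of length $h_e$, where
$$j_e=\Big\lfloor\frac e{128}-\log_2(256n^3)\Big\rfloor,\qquad h_e=\min\{B,\max\{\bar\tau,2^{-j_e}B\}\},\qquad N_e=\frac{2^eB}{h_e}.$$
Two independent copies handle the odd and the even slots. In epoch $e$ each copy runs Algorithm 1 if $h_e=B$, and Algorithm 2 otherwise. It starts from the point it returned in the previous epoch, or from a fixed point of $W$ if $e=0$. All releases are relayed through the network.

Consecutive slots of one copy are separated by at least $\tau$ rounds, so all releases arrive in time. The definitions also give
$$h_e\le4\tau+2\kappa\min\{1,\,512n^3\,2^{-e/128}\}.\tag{3}$$

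### 4.1 Privacy Analysis

**Lemma 1 (Sensitivity).** In either routine, fix the Gaussian directions and the values of all releases. Changing one record shifts the numbers to which Laplace noise is added by at most $\epsilon$ times the Laplace scale, in total $\ell_1$-norm.

*Proof.* All query points, all vectors $\nu_s$ and all branching decisions are functions of earlier releases. Hence only the contribution of the changed record moves.

In Algorithm 1, this contribution affects $k$ numbers, each by at most $\sqrt{2\pi}/h$. In Algorithm 2 we have $\|d_f\|\le3$, and the record enters at most one $g_s$, one $G_l$ and one $M_l$. It therefore affects at most $3n^2$ numbers, each by at most $18/h$. ∎

**Theorem 1.** Algorithm 3 is $\epsilon$-differentially private.

*Proof.* Condition on the Gaussian directions, which are independent of the data. By the chain rule, the joint density of the perturbed numbers is a product of Laplace densities. Each record belongs to one slot of one routine. By Lemma 1, changing it changes this product by a factor of at most $\exp(\epsilon)$. The transcript is a function of the perturbed numbers and the directions. ∎

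Only the noise of the record's owner is used in this argument. The guarantee therefore holds even if all other learners collude.

### 4.2 Regret Analysis

For a run of either routine and a fixed $u\in W$, define
$$\Gamma=\sum_{s=1}^N\big(\phi_s(w_s)-\phi_s(u)\big)+\frac N4\|w_{N+1}-u\|^2-\frac N8\|c-u\|^2.$$
We will show that $\mathbb E\Gamma\le O(1)$ for both routines. The distance terms then telescope across epochs.

**Lemma 2.** Suppose (2) is applied for $s=\sigma+1,\dots,N$, and let $g_s=[\nabla f(w_s)]_s$. Then
$$\sum_{s>\sigma}\big(\phi_s(w_s)-\phi_s(u)\big)+\frac N4\|w_{N+1}-u\|^2-\frac{N+\sigma}8\|w_{\sigma+1}-u\|^2\le\sum_{s>\sigma}\Big(\frac2N\|\hat g_s\|^2-\langle\hat g_s-g_s,w_s-u\rangle\Big).$$

*Proof.* Since $\Pi$ is nonexpansive,
$$\langle\hat g_s,w_s-u\rangle\le\tfrac{N+s}8\big(\|w_s-u\|^2-\|w_{s+1}-u\|^2\big)+\tfrac2N\|\hat g_s\|^2.$$
Strong convexity gives $\phi_s(w_s)-\phi_s(u)\le\langle g_s,w_s-u\rangle-\frac18\|w_s-u\|^2$. Combine the two inequalities and sum over $s$. ∎

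**Lemma 3.** If $h\ge\kappa$, Algorithm 1 satisfies $\mathbb E\Gamma\le32$.

*Proof.* For $v\sim\mathcal N(0,I_n)$, decomposing $v$ along $g$ and its orthogonal complement shows that $\mathbb E[\psi(v,g)v]=g$. So, given the past, $\hat g_s$ has mean $g_s$. It is an average of $mk$ independent vectors, whence
$$\mathbb E\|\hat g_s-g_s\|^2\le\frac n{mk}\Big(\frac\pi2+\frac{4\pi k^2}{h^2\epsilon^2}\Big)\le\frac\pi2+4\pi<15.$$
Here we used $nk/m\le n^2/m^2+n/m\le\kappa^2\epsilon^2$. Thus $\mathbb E\|\hat g_s\|^2\le16$, and Lemma 2 with $\sigma=0$ finishes the proof. ∎

We turn to Algorithm 2. The next lemma shows that $d_f$ both bounds the cost of moving away from $\mu_l$ and supplies a family of lower bounds on $f$.

**Lemma 4.** Let $f$ be a record of slot $s$ in block $l$, and let $g=\nabla f(\mu_l)$. For $u\in W$ and $0\le\vartheta\le\frac12$,
$$f(w_s)-f(\mu_l)\le\langle g+d_f,y_s\rangle,\tag{4}$$
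$$\langle g+\vartheta d_f,u-\mu_l\rangle\le f(u)-f(\mu_l)-\tfrac14\|u-\mu_l\|^2+3\vartheta\|y_s\|.\tag{5}$$

*Proof.* Let $g'=g+d_f=\nabla f(w_s)+\nu_s$. Since $\langle\nu_s,x-w_s\rangle\le0$ on $W$,
$$f(x)\ge f(w_s)+\langle g',x-w_s\rangle\qquad(x\in W).$$
Also $\langle g',\mu_l+y_s-w_s\rangle\ge0$, because $\|\nabla f(w_s)\|\le1$. Taking $x=\mu_l$ gives (4).

Next take $x=u$. The loss is 1-Lipschitz, $\|g'\|\le2$ and $\|w_s-\mu_l\|\le\|y_s\|$. Hence
$$\langle g',u-\mu_l\rangle\le f(u)-f(\mu_l)+3\|y_s\|.$$
Add $\vartheta$ times this inequality to $1-\vartheta$ times the strong convexity inequality at $\mu_l$ to get (5). ∎

Denote the noise terms by $\xi_s=\hat g_s-g_s$, $\zeta_l=\hat G_l-G_l$ and $\Xi_l=\hat M_l-M_l$. With $s,s'$ ranging over block $l$, put $S_l=\sum_sg_s$ and
$$X_l=S_l^\top A_l^{-1}\zeta_l-\sum_{s'<s}g_s^\top A_l^{-1}\xi_{s'},\qquad Y_l=\langle\zeta_l,u-\mu_l\rangle+\tfrac\omega2(u-\mu_l)^\top\Xi_l(u-\mu_l).$$
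Finally, let
$$\mathcal M=\sum_{l\le\ell}(X_l+Y_l)-\sum_{s>\sigma}\langle\xi_s,w_s-u\rangle.$$
This is always defined, since block $l$ is run only if $A_l\succeq\frac a2I$.

**Lemma 5.** Suppose that $H\ge10^8n$, that every $\xi_s,\zeta_l,\Xi_l$ has norm at most $\sqrt H$, and that
$$\omega\Big\|\sum_{j\le l}\Xi_j\Big\|\le\Delta\quad\text{for all }l.\tag{6}$$
Then $\Gamma\le\mathcal M+O(1)$.

*Proof.* **Step 1: Stability.** Let $\bar A_l=aI+\omega\sum_{j<l}M_j$. By (6) and $\Delta\le a/2$,
$$A_l\succeq\tfrac12\bar A_l\succeq\tfrac a2I.$$
So the matrix test in step 1(d) never ends the loop, and $\|A_l^{-1}\|\le16/N$. Since $\|\hat g_s\|\le2\sqrt H$,
$$\|y_s\|\le32H^{3/2}/N,\qquad\|y_s\|_{A_l}^2\le64H^3/N.\tag{7}$$

The Hessian of $Q_l$ is $A_{l+1}$, and $\mu_l$ minimizes $Q_{l-1}$ on $W$. Therefore
$$Q_l(x)\ge Q_{l-1}(\mu_l)+\langle\hat G_l,x-\mu_l\rangle+\tfrac12\|x-\mu_l\|_{A_{l+1}}^2\qquad(x\in W).\tag{8}$$
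We have $Q_l(\mu_{l+1})\le Q_l(\mu_l)=Q_{l-1}(\mu_l)$ and $\|\hat G_l\|\le2H$. So (8) gives $\|\mu_{l+1}-\mu_l\|\le64H/N\le r$.

By the stopping rule, $\|\mu_l-c\|\le r$ for $l\le\ell$. If $\sigma<N$, then also $r<\|\mu-c\|\le64\sigma/N$. Whether or not $\sigma<N$, it follows that
$$\|\mu-\mu_l\|\le3r\quad(l\le\ell),\qquad\sigma\ge4\Delta.\tag{9}$$

**Step 2: The played points.** By (4),
$$\phi_s(w_s)-\phi_s(\mu_l)\le\langle g_s,y_s\rangle+[\langle d_f,y_s\rangle]_s.$$
We first bound the second term. By (7) and Young's inequality,
$$\langle d_f,y_s\rangle\le H^3\|d_f\|_{A_l^{-1}}^2+16/N.$$
The eigenvalues of $\omega\bar A_l^{-1}M_l$ lie in $[0,1]$, because $\|M_l\|\le9H$. On that interval $x\le2\log(1+x)$, so
$$\sum_{l\le\ell}\operatorname{tr}(A_l^{-1}M_l)\le2\sum_{l\le\ell}\operatorname{tr}(\bar A_l^{-1}M_l)\le\frac4\omega\log\frac{\det\bar A_{\ell+1}}{\det\bar A_1}\le\frac{4n}\omega\log(1+72\omega).$$
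As $\omega=H^5$ and $n\le H$, we obtain $\sum_{s\le\sigma}[\langle d_f,y_s\rangle]_s\le O(1)$.

For the first term, the definition of $y_s$ gives, within block $l$,
$$\sum_s\langle g_s,y_s\rangle=-\tfrac12\|S_l\|_{A_l^{-1}}^2+\tfrac12\sum_s\|g_s\|_{A_l^{-1}}^2-\sum_{s'<s}g_s^\top A_l^{-1}\xi_{s'}.$$
The middle term is at most $8H/N$. Moreover, $A_{l+1}\succeq A_l-\omega\sqrt H\,I\succeq(1-1/H)A_l$ and $\|\hat G_l-S_l-\zeta_l\|\le3/H$. Minimizing the right side of (8) over $\mathbb R^n$ now yields
$$\begin{aligned}Q_{l-1}(\mu_l)-Q_l(\mu_{l+1})&\le\tfrac12\|\hat G_l\|_{A_{l+1}^{-1}}^2\le\tfrac12\|\hat G_l\|_{A_l^{-1}}^2+O(H/N)\\&\le\tfrac12\|S_l\|_{A_l^{-1}}^2+S_l^\top A_l^{-1}\zeta_l+O(H/N).\end{aligned}$$
There are at most $N/H$ blocks, and $Q_0(\mu_1)=0$. Summing over blocks gives
$$\sum_{l\le\ell}\sum_{s\text{ in block }l}\big(\phi_s(w_s)-\phi_s(\mu_l)\big)\le Q_\ell(\mu)+\sum_{l\le\ell}X_l+O(1).\tag{10}$$

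**Step 3: The comparator.** By the optimality of $\mu$, we have $Q_\ell(\mu)\le Q_\ell(u)-\frac12\|u-\mu\|_{A_{\ell+1}}^2$. Expanding and using (6),
$$Q_\ell(\mu)\le\frac a2\|u-c\|^2-\frac{a-\Delta}2\|u-\mu\|^2+\sum_{l\le\ell}(Y_l+U_l),$$
where
$$U_l=\langle G_l,u-\mu_l\rangle+\tfrac\omega2\big(\|u-\mu_l\|_{M_l}^2-\|u-\mu\|_{M_l}^2\big).$$

Consider one record of block $l$. Write $p=\langle d_f,u-\mu_l\rangle$ and $q=\langle d_f,\mu-\mu_l\rangle$. Before averaging over its slot, the record contributes to $U_l$ the amount
$$\langle\nabla f(\mu_l),u-\mu_l\rangle+\theta p+\tfrac\omega2\big(p^2-(p-q)^2\big)\le\langle\nabla f(\mu_l)+(\theta+\omega q)d_f,\,u-\mu_l\rangle.$$
By (9), $\omega|q|\le9\omega r\le\theta$. So (5) applies with $\vartheta=\theta+\omega q\in[0,2\theta]$, however far $u$ is from $c$. By (7), its error term is at most $6\theta\|y_s\|\le1/N$. Combining these bounds with (10) gives
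$$\sum_{s\le\sigma}\big(\phi_s(w_s)-\phi_s(u)\big)\le a\|u-c\|^2-\Psi+\sum_{l\le\ell}(X_l+Y_l)+O(1),\tag{11}$$
where
$$\Psi=\frac a2\|u-c\|^2+\frac{a-\Delta}2\|u-\mu\|^2+\frac H4\sum_{l\le\ell}\|u-\mu_l\|^2.$$

**Step 4: The remaining slots.** The weights in $\Psi$ sum to $a-\Delta/2+\sigma/4$, which is at least $(N+\sigma)/8$ by (9). The first two weights are at least $a/4$. Expanding around the weighted mean $w_{\sigma+1}$ therefore gives
$$\Psi\ge\frac{N+\sigma}8\|u-w_{\sigma+1}\|^2+\frac a8\|\mu-c\|^2.$$
Add Lemma 2 to (11) and use $\|\hat g_s\|^2\le4H$:
$$\Gamma\le\mathcal M+O(1)+8H\cdot\mathbf 1\{\sigma<N\}-\frac a8\|\mu-c\|^2.$$
If $\sigma<N$, then $\frac a8\|\mu-c\|^2\ge NH^{-16}/64\ge8H$. This proves the lemma. ∎

**Lemma 6.** If $B\ge\max\{\kappa,h\}$ and $N\ge(256n^3B/h)^{128}$, Algorithm 2 satisfies $\mathbb E\Gamma\le O(1)$.

*Proof.* Since $N<(2H)^{32}$, we have $H\ge(108n^3B/h)^4\ge10^8n$. Draw the noise for all slots and blocks in advance.

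Each entry $z$ of a noise term is a mean of $m$ independent $\mathrm{Lap}(b)$ variables, where $b=54n^2/(h\epsilon)$. Thus
$$\mathbb E\exp\big(z\sqrt m/(2b)\big)=\big(1-1/(4m)\big)^{-m}\le4/3.$$
As $B\ge1/(\epsilon\sqrt m)$, Markov's inequality gives
$$\Pr\big[|z|>\sqrt H/n\big]\le3\exp(-H^{1/4}).$$
There are at most $3n^2N$ entries. So all of them are at most $\sqrt H/n$ in absolute value, except with probability $O(1/N)$. Since $|\Gamma|\le2N$ always, we may condition on this event. After conditioning, the entries (in the upper triangle, for matrices) remain independent and symmetric, and every noise term has norm at most $\sqrt H$.

Condition (6) can fail only if some entry of a partial sum exceeds $\Delta/(\omega n)\ge NH^{-15}$ in absolute value. By Hoeffding's inequality and a union bound, this has probability at most
$$2n^2N\exp(-NH^{-30}/2)=O(N^{-2}).$$
Also $|\mathcal M|=O(N^2)$ whether or not (6) holds. Lemma 5 therefore gives $\mathbb E\Gamma\le\mathbb E\mathcal M+O(1)$.

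It remains to check that $\mathbb E\mathcal M=0$. The noise of earlier blocks determines whether block $l$ is run, and it determines $A_l$ and $\mu_l$. Because the records are fixed in advance, it also determines *every* $g_s=[\nabla f(\mu_l)]_s$ of that block. Hence $X_l$ and $Y_l$ have conditional mean zero. Likewise, the event $\{s>\sigma\}$ and the point $w_s$ are determined before $\xi_s$ is used. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold. If $\lambda>0$, then for every $T$ and every learner, Algorithm 3 satisfies
$$\mathbb ER_D\le O\Big(\frac{mL^2}\lambda\Big[\tau\log\Big(1+\frac T\tau\Big)+\kappa\log\Big(1+\min\Big\{n,\frac T\kappa\Big\}\Big)\Big]\Big).\tag{12}$$
If $\lambda=0$ and $T$ is known, one epoch of Algorithm 3, run on regularized losses, is $\epsilon$-differentially private and satisfies
$$\mathbb ER_D\le O\Big(mLR\sqrt{T\big(\tau+\kappa\min\{1,\,n^3(\kappa/T)^{1/128}\}\big)}\Big).\tag{13}$$

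*Proof.* If $T<B$, both claims follow from $R_D\le mLT\operatorname{diam}W$. So let $T\ge B$, and let $u$ be a best point in hindsight.

Suppose $\lambda>0$ and use normalization (1). For the analysis, complete the last epoch $e^*$ with records $\frac12\|x-u\|^2$. These satisfy (1) and can only increase the regret against $u$.

Let $c_e$ be the starting point of one copy in epoch $e$. Its regret against $u$ in that epoch is
$$m\Big(h_e\Gamma+\frac{2^eB}8\|c_e-u\|^2-\frac{2^{e+1}B}8\|c_{e+1}-u\|^2\Big).\tag{14}$$
Condition on $c_e$. If $h_e=B$, Lemma 3 applies. Otherwise $B/h_e\le2^{j_e}$, so $(256n^3B/h_e)^{128}\le2^e\le N_e$ and Lemma 6 applies.

Sum (14) over the epochs and the two copies. Since $h_0=B$, we get $\mathbb ER_D\le O(m\sum_{e\le e^*}h_e)$. We have $e^*+1=O(\log(1+T/B))$, and (3) gives
$$\sum_{e\le e^*}h_e=O\big(\tau(e^*+1)+\kappa\min\{e^*+1,\log(1+n)\}\big).$$
Undoing the normalization proves (12).

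Now suppose $\lambda=0$. Let $e\ge0$ be least with $2^{e+1}B\ge T$, so that $2^eB\le T$. Run only epoch $e$, starting from a fixed $c\in W$, on the losses $f+\frac{\lambda'}2\|\cdot-c\|^2$, where
$$\lambda'=\frac LR\sqrt{\frac{h_e}{2^eB}}.$$
These losses are $\lambda'$-strongly convex and have subgradients of norm at most $2L$. Privacy follows as in Theorem 1. Pad the epoch as before. By (14), and after accounting for the regularizer, the expected regret is at most
$$O\big(m(L^2h_e/\lambda'+\lambda'R^2T)\big)=O(mLR\sqrt{Th_e}).$$
If $\kappa\le\tau$, then $h_e=O(\tau)$. Otherwise $2^{-e}\le4\kappa/T$, and we apply (3). In both cases (13) follows. ∎

## 5 Lower Bounds for Private Distributed Online Learning

Fix a connected undirected graph, let $\tau=\max\{1,\text{diameter}\}$, and let $W$ be the ball of radius $L/(8\lambda)$. After rescaling, $W$ is the unit ball, $\lambda=1$ and $L=8$. The rescaling divides the regret by $L^2/(64\lambda)$.

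Fix any $\epsilon$-differentially private algorithm. Let $R^*$ be its worst expected regret over learners and loss sequences. Each instance below is drawn at random before the first round, so its average regret is a lower bound on $R^*$.

**Lemma 7.** $R^*=\Omega(m\tau\log(1+T/\tau))$.

*Proof.* Take two learners at maximal distance. For one of them, say $j$, a fraction $q\ge\frac12$ of all learners are at least half the diameter away. Use blocks of $B=\lceil\tau/2\rceil$ rounds. The records these distant learners receive in a block cannot affect the predictions of $j$ in that block.

Draw $p$ uniformly from $[0,1]$, and then independent Bernoulli$(p)$ variables $z_b$. Fix a unit vector $v$. In block $b$, give the distant learners the loss $\frac12\|x-z_bv\|^2$ and the others $\frac12\|x\|^2$. Up to an additive constant, the average loss is $\frac12\|x-qz_bv\|^2$.

In a round of block $b$, the expected excess of this loss over its value at $qpv$ is
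$$\tfrac12\mathbb E\|w_t^j-qpv\|^2\ge\tfrac{q^2}2\,\mathbb E\operatorname{Var}(p\mid z_1,\dots,z_{b-1})=\frac{q^2}{12(b+1)}.$$
Thus $R^*\ge\frac m{48}\sum_{t\le T}\frac B{t+2B}$, which gives the claim. ∎

In particular, $R^*=\Omega(m\log(1+T))$.

**Lemma 8.** $R^*=\Omega\big(m\min\{T,\sqrt{n/m}/\epsilon\}\big)$.

*Proof.* Let $T_0=\min\{T,\lfloor\sqrt{n/m}/(4\epsilon)\rfloor\}$. By Lemma 7 we may assume $T_0\ge1$. Draw $v$ uniformly from $\{\pm n^{-1/2}\}^n$ and let every record be $\frac12\|x-v\|^2$.

Let $P_v$ be the law of the transcript of the first $T_0$ rounds. Let $P_v^i$ be its law when the records of learner $i$ are replaced by $\frac12\|x\|^2$, and $P_0$ its law when all records are so replaced. Since the private random bits are independent, the transcript density is a product of $m$ factors, each depending on the records of only one learner. Consequently,
$$\log\frac{dP_v}{dP_0}=\sum_i\log\frac{dP_v}{dP_v^i}.$$

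By group privacy, each summand is at most $\alpha=\epsilon T_0$ in absolute value. This implies $\mathrm{KL}(P_v\|P_v^i)\le\alpha\min\{1,\exp(\alpha)-1\}\le2\alpha^2$. Hence $\mathrm{KL}(P_v\|P_0)\le2m\alpha^2\le n/8$.

For fixed $w\in W$ we have $\mathbb E_v\exp(\frac n2\langle w,v\rangle)\le\exp(n/8)$. Apply the inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\exp F$, where $P$ is the joint law of $v$ and the transcript, and $Q$ is the product of the law of $v$ with $P_0$. It gives $\mathbb E\langle w_t^j,v\rangle\le\frac12$ for $t\le T_0$.

Since $\|w-v\|\ge1-\langle w,v\rangle$, each of these rounds costs at least $m/8$ in expectation. The comparator $v$ has zero loss. ∎

The last lemma supplies the factor $\log n$. Its losses force the predictions to stay near a hidden subspace while moving in a new direction in each block. Doing so for $K$ blocks would reveal order $nK$ bits about the subspace, which privacy forbids. The moves have size about $1/K$. An algorithm that misses them pays linearly in this size, whereas the comparator pays only a sum of their squares.

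**Lemma 9.** Let $n\ge100$. Let $B\ge1$ and $J\ge3$ be integers with $B\le\kappa_0/200$ and $k:=2^J-1\le\min\{n/2,T/B\}$. Then $R^*=\Omega(mBJ)$. This holds even if a curator sees all records and only the predictions are private.

*Proof.* **The instance.** Write $x=(y,z)\in\mathbb R^k\times\mathbb R^p$, where $p=n-k\ge n/2$. A $p\times k$ matrix with independent $\mathcal N(0,1/p)$ entries has expected norm at most $1+\sqrt{k/p}\le2$ [21]. Let $V$ be such a matrix conditioned on $\|V\|\le4$, an event of probability at least $\frac12$.

Let $\gamma=1/20400$, and let $s_1,\dots,s_k$ be independent uniform signs. Define $y^*\in\mathbb R^k$ by
$$y^*[b]=s_b\gamma/K\qquad\text{for }K\le b<2K,\quad K=1,2,4,\dots,2^{J-1}.$$
Let $P_b$ be the projection onto the first $b$ coordinates, and put
$$u_b=(P_by^*,VP_by^*)\in W,\qquad\delta_b(x)=\|z-Vy\|+\|P_b(y-y^*)\|.$$
Use blocks of $B$ rounds. In block $b\le k$, every record is $\frac12\|x-u_b\|^2+\delta_b(x)$. All later records are $\frac12\|x-u_k\|^2$. These losses are 1-strongly convex, with subgradients of norm at most $2+\sqrt{17}+1<8$ on $W$.

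We have $\delta_b(u_k)=0$ for all $b$. For $K\le b<2K$, we also have $\frac12\|u_k-u_b\|^2\le17\gamma^2/K$. So the total loss of $u_k$ is at most $17\gamma^2mBJ$. Let $x_b=(y_b,z_b)$ be the average prediction of a fixed learner in block $b$. By convexity,
$$R^*\ge mB\Big(\sum_{b\le k}\mathbb E\delta_b(x_b)-17\gamma^2J\Big).\tag{15}$$

Fix $K\in\{4,8,\dots,2^{J-1}\}$ and put $q=K/4$. Call an index $b\in[K,2K)$

- *fresh* if $s_b\,y_{b-1}[b]\le0$;
- *accurate* if $\delta_b(x_b)+\delta_{b-1}(x_{b-1})\le\gamma/(20K)$.

Since $x_{b-1}$ is independent of $s_b$, each index is fresh with probability at least $\frac12$. We show that it is unlikely that $q$ indices are both fresh and accurate.

**A determinant bound.** For $S\subset[K,2K)$ with $|S|=q$, let $D$ and $Z$ have columns $\frac K\gamma(y_b-y_{b-1})$ and $\frac K\gamma(z_b-z_{b-1})$, for $b\in S$ in increasing order. We claim that if all indices in $S$ are fresh and accurate, then
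$$\|VD-Z\|_F^2\le q/400,\qquad\log\det(I+D^\top D)\ge0.59\,q.\tag{16}$$
The first inequality follows from accuracy, column by column.

For the second, let $D_S$ be the square submatrix of $D$ with rows in $S$, and let $\Lambda$ be its lower triangular part. By accuracy, the entries above the diagonal in each column have norm at most $1/20$. So $\|D_S-\Lambda\|_F\le\sqrt q/20$. By freshness and accuracy, each diagonal entry has absolute value at least $19/20$.

By the Cauchy–Binet formula, $\det(I+\Lambda^\top\Lambda)$ is the sum of the squares of all minors of $\Lambda$. Keeping only the principal minors gives
$$\det(I+\Lambda^\top\Lambda)\ge\prod_{b\in S}(1+\Lambda_{bb}^2)\ge1.9^q.$$
The Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance [22]. The function $x\mapsto\log(1+x^2)$ is 1-Lipschitz. Therefore
$$\log\det(I+D^\top D)\ge\log\det(I+D_S^\top D_S)\ge q\log1.9-q/20\ge0.59\,q.$$

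**The use of privacy.** Consider a reference run in which every record is $\frac12\|x\|^2$. In that run, $D$ and $Z$ are independent of $V$. For fixed $D,Z$ and an unconditioned Gaussian $V$, integrating row by row gives
$$\mathbb E\exp\big(-\tfrac p2\|VD-Z\|_F^2\big)\le\det(I+D^\top D)^{-p/2}.$$
Apply Markov's inequality, and allow a factor 2 for the conditioning on $\|V\|\le4$. For each $S$, event (16) then has probability at most $2\exp(-pq/4)\le2\exp(-nK/32)$ in the reference run.

The predictions up to block $2K-1$ depend on at most $2KBm$ records. For each fixed $V$ and each choice of signs, group privacy transfers probabilities to the real run at a cost of $\exp(2KBm\epsilon)\le\exp(nK/100)$. There are at most $2^K$ sets $S$. So the probability that at least $q$ indices are fresh and accurate is at most
$$2^{K+1}\exp(nK/100-nK/32)\le\exp(-K)<1/50.$$

**Summing over scales.** The expected number of inaccurate indices in $[K,2K)$ is thus at least $K/2-K/4-K/50\ge K/5$. Hence
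$$\sum_{K\le b<2K}\mathbb E\big[\delta_b(x_b)+\delta_{b-1}(x_{b-1})\big]\ge\gamma/100.$$
There are $J-2\ge J/3$ values of $K$, and each $\delta_b(x_b)$ is counted at most twice. So $\sum_b\mathbb E\delta_b(x_b)\ge\gamma J/600$. Now (15) gives $R^*\ge mBJ\gamma/1200$. ∎

**Theorem 3.** Let $m,n,T\ge1$ and $L,\lambda,\epsilon>0$. Fix any connected undirected graph on the learners, let $\tau=\max\{1,\text{diameter}\}$, and let $W$ be the ball of radius $L/(8\lambda)$. For every $\epsilon$-differentially private algorithm, there are a learner and a fixed loss sequence satisfying Assumption 1 such that
$$\mathbb ER_D=\Omega\Big(\frac{mL^2}\lambda\Big[\tau\log\Big(1+\frac T\tau\Big)+\min\{T,\kappa\}+\kappa_0\log\Big(1+\min\Big\{n,\frac T{\kappa_0}\Big\}\Big)\Big]\Big).$$
Consequently, (12) is optimal up to an absolute constant when $m\le n$, and up to a factor $O(\log(1+n))$ for every $m$.

*Proof.* Work in the rescaled problem, and let $F=\kappa_0\log(1+\min\{n,T/\kappa_0\})$. We first show that $R^*=\Omega(mF)$.

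- If $n<100$, then $F=O(\min\{T,\sqrt{n/m}/\epsilon\})$, and Lemma 8 applies.
- If $\kappa_0<200$ or $T<7$, then $F=O(\log(1+T))$, and Lemma 7 applies.
- Otherwise, use Lemma 9 with $B=\min\{\lfloor\kappa_0/200\rfloor,\lfloor T/7\rfloor\}$ and the largest admissible $J$, which is at least 3. If $B=\lfloor T/7\rfloor$, then $BJ=\Omega(T)$, and $T\ge F$. If not, then $B=\Theta(\kappa_0)$ and $J=\Omega(\log(1+\min\{n,T/\kappa_0\}))$.

Next, $\min\{T,\kappa\}\le O(F)+\min\{T,\sqrt{n/m}/\epsilon\}$. Together with Lemmas 7 and 8, this shows that each of the three terms is separately a lower bound, up to a constant. Hence so is their sum.

For the last claim, note that $\kappa_0\le\kappa\le2\kappa_0$ when $m\le n$. For every $m$, the privacy term in the bracket of (12) is $O(\min\{T,\kappa\}\log(1+n))$. ∎

## 6 Conclusion and Discussion

For strongly convex losses, the cost of privacy in distributed online learning grows logarithmically with the horizon up to about $n\kappa$ rounds. After that it increases by at most a constant factor. When the number of learners is at most the dimension, Theorems 2 and 3 determine the minimax regret up to an absolute constant, and a trusted curator would not improve the order of the privacy term.

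The algorithm uses at most two subgradients per record, and otherwise needs only linear algebra and convex quadratic minimization over $W$. It communicates more than the algorithm of [1], since learners relay releases that include $n\times n$ matrices. Its exponents were chosen to keep the proofs short, and the resulting constants are large.

Two questions remain. For $m>n$, a factor of at most $O(\log(1+n))$ separates our upper and lower bounds. Also, Lemma 6 uses the assumption that the losses are fixed in advance, so Theorem 2 does not cover losses that react to the predictions.
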